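\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\operatorname{Sp}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf A short proof of the representation\\[3pt]
of linear minimax estimates for two-point\\[3pt]
boundary value problems with uncertain data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A solution of a uniquely solvable two-point boundary value problem (BVP)
for a linear first-order system is observed with additive noise. The data
of the BVP range over an ellipsoid, and the noise has zero mean and a
bounded weighted second moment. Nakonechnyi, Podlipenko, and Shestopalov
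expressed the linear minimax estimate of the solution at a point, and its
error, through a coupled system of differential equations. We prove their
theorem without passing to an optimal control problem. The proof uses one
integration by parts, a square system of linear algebraic equations, and a
test of an arbitrary estimate on two admissible solutions.

The same argument gives their theorems for point observations. Together
with the Fredholm alternative it also gives their theorems for equations of
order $n$, where the observation operator is assumed to be injective on the
solutions of the homogeneous BVP.
\end{abstract}

\section*{Introduction}

Minimax estimation for differential equations goes back to Krasovskii
\cite{Kra} and Kurzhanskii \cite{Kur}. In general terms, a state $\varphi$
satisfies a linear equation $D\varphi=F$, the quantity $y=C\varphi+\xi$ is
observed, and only bounds for $F$ and for the noise $\xi$ are available. One
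seeks the affine function of $y$ that approximates a linear functional
$\ell(\varphi)$ with the least worst-case mean square error.

For two-point BVPs this problem was solved by Nakonechnyi, Podlipenko, and
Shestopalov \cite[Theorems 3.1 and 3.2]{NPS}. Their proof rests on duality.
They establish the solvability of the adjoint BVP, attach an adjoint state
to every estimate, and express the worst-case error as the cost of a control
problem. They then show that an optimal control exists and derive the
equations it satisfies. A second control problem is needed for the estimate
of the solution itself. The same route is taken for periodic problems in
\cite{NP18}; see also \cite{ZDN} and the monograph \cite{NP21} for related
results. Zhuk \cite{Zh} obtained formulas of the same shape for closed
operators in Hilbert spaces by convex duality, under closed range
assumptions.

In Sections 1--3 we prove Theorems 3.1 and 3.2 of \cite{NPS} under their
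original hypotheses (two misprints are corrected at the end of Section 3).
We start from the coupled system. Integration by parts shows that its
solution $p$ satisfies
$$
\ell(\psi)=(D\psi,Dp)+(C\psi,Cp)\quad\mbox{for all }\psi,
$$
with suitably weighted inner products. This identity yields the unique
solvability of the system, the error of the proposed estimate, and the fact
that every other estimate is worse. No control problem, existence theorem
for minimizers, continuity estimate, or solvability theory of the adjoint
BVP is needed. Sections 4 and 5 show that the argument also gives Theorems
6.1, 6.2, 7.1, 7.2, 8.1, and 8.2 of \cite{NPS}. The variants in Sections 4
and 5 of that paper are not considered.

The theorems belong to the authors of \cite{NPS}, and our tools have
well-known precedents. Bounding the minimax risk from below on a single
segment is the method of the hardest one-dimensional subproblem; see
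Ibragimov and Has'minskii \cite{IH} and Donoho and Liu \cite{DL}. The
function $p$ is a representer in the sense of spline theory \cite{Wa}, and
linear minimax properties of spline and regularization estimates are due to
Speckman and Li (see \cite{Li}). The energy argument for uniqueness is
customary in linear-quadratic control. Theorem \ref{t2} is proved by pairing
two systems, as in \cite{NPS} and \cite{NZ}. Our contribution is to combine
these ideas into a direct proof; none of the estimation results just
mentioned is used in it.

\section{Preliminaries and auxiliary results}

Let $A(t)$ be a real $n\times n$ matrix continuous on $[0,T]$, and let $B_0$
and $B_1$ be real $m\times n$ and $(n-m)\times n$ matrices of ranks $m$ and
$n-m$. Euclidean inner products are denoted by $(\cdot,\cdot)$. Put
$$
L=\frac d{dt}+A,\qquad L^*=-\frac d{dt}+A^\top,\qquad
D\varphi=\bigl(B_0\varphi(0),\,B_1\varphi(T),\,L\varphi\bigr).
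$$
The BVP is to find $\varphi\in X:=H^1(0,T)^n$ such that
\begin{equation}\label{bvp}
D\varphi=F,\qquad
F=(f_0,f_1,f)\in E:=\R^m\times\R^{n-m}\times L^2(0,T)^n.
\end{equation}
As in \cite{NPS}, we assume in Sections 1--4 that $D\varphi=0$ implies
$\varphi=0$.

Consider any linear system of $r$ first-order equations with piecewise
continuous coefficients and a square integrable right-hand side. Finitely
many jumps are allowed, each a prescribed affine function of the left limit.
A solution is determined by its value at $0$, which is arbitrary, and
depends on it affinely. Hence $r$ linear boundary conditions amount to $r$
algebraic equations in $r$ unknowns, and
\begin{equation}\label{count}
\begin{gathered}
\mbox{such a problem is uniquely solvable whenever}\\
\mbox{its homogeneous version has only the zero solution.}
\end{gathered}
\end{equation}
In particular, \eqref{bvp} is uniquely solvable for every $F$.

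The adjoint boundary matrices are those of \cite{NPS}. For $j=0,1$, choose
columns of $B_j$ that form a nonsingular square matrix $B_{j1}$, and let
$B_{j2}$ consist of the other columns. Split $\zeta\in\R^n$ into the
corresponding groups of coordinates $\zeta',\zeta''$ and set
$$
\bar B_j\zeta=(B_{j1}^\top)^{-1}\zeta',\qquad
\hat B_j\zeta=\zeta''-B_{j2}^\top\bar B_j\zeta .
$$
Thus $\hat B_0$ has $n-m$ rows, $\hat B_1$ has $m$ rows, and
$\hat B_j\zeta=0$ implies $\zeta=B_j^\top\bar B_j\zeta$.

Let $w$ be piecewise of class $H^1$, with finitely many jumps
$[w](\tau)=w(\tau+0)-w(\tau-0)$, and let $\hat B_0w(0)=0$, $\hat B_1w(T)=0$.
Then $w(0)=B_0^\top\bar B_0w(0)$ and $w(T)=B_1^\top\bar B_1w(T)$, so
integration by parts gives, for every $\psi\in X$,
\begin{multline}\label{green}
(B_0\psi(0),\bar B_0w(0))-(B_1\psi(T),\bar B_1w(T))+\int_0^T(L\psi,w)\,dt\\
=\int_0^T(\psi,L^*w)\,dt-\sum_\tau(\psi(\tau),[w](\tau)).
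\end{multline}
Here and below $L^*w$ is computed between the jumps.

\section{Statement of the minimax estimation problem and its reduction to
an identity}

On an interval $(\alpha,\beta)\subseteq(0,T)$ one observes
$$
y(t)=H(t)\varphi(t)+\xi(t),
$$
where $\varphi$ solves \eqref{bvp} and $H$ is a $k\times n$ matrix
continuous on $[\alpha,\beta]$. Let $Q_0$, $Q_1$, $Q_2(t)$, $Q(t)$ be
symmetric positive definite matrices of orders $m$, $n-m$, $n$, $k$, the
last two continuous on $[0,T]$ and $[\alpha,\beta]$, respectively. We give
$E$ and $Y:=L^2(\alpha,\beta)^k$ the inner products
\begin{gather*}
(F,\tilde F)_E=(Q_0f_0,\tilde f_0)+(Q_1f_1,\tilde f_1)
+\int_0^T(Q_2f,\tilde f)\,dt,\\
(y,v)_Y=\int_\alpha^\beta(Qy,v)\,dt,
\end{gather*}
and write $C\varphi=H\varphi|_{(\alpha,\beta)}$. All that is known about the
data $F$ and the random process $\xi$ is that
\begin{equation}\label{adm}
\|F-F^{(0)}\|_E\le1,\qquad M\xi=0,\qquad M\|\xi\|_Y^2\le1,
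\end{equation}
where $F^{(0)}=(f_0^{(0)},f_1^{(0)},f^{(0)})\in E$ is given and $M$ denotes
expectation. These are the restrictions of \cite{NPS}, since
$M\|\xi\|_Y^2=\int_\alpha^\beta\Sp[Q(t)R(t,t)]\,dt$, where $R$ is the
correlation matrix of $\xi$ and $\Sp$ is the trace.

Fix $a\in\R^n$ and $s\in(\alpha,\beta)$. The quantity
$\ell(\varphi)=(a,\varphi(s))$ is estimated by expressions
$$
\int_\alpha^\beta(u,y)\,dt+c=(y,v)_Y+c,\qquad
u=Qv\in L^2(\alpha,\beta)^k,\quad c\in\R.
$$
The worst-case mean square error of such an estimate is
\begin{equation}\label{risk}
\rho(v,c)=\sup M\bigl|\ell(\varphi)-(C\varphi+\xi,v)_Y-c\bigr|^2,
\end{equation}
the supremum being taken over all $\varphi\in X$ and $\xi$ that satisfy
\eqref{adm} with $F=D\varphi$. An estimate that minimizes $\rho$ is called
{\it minimax}, and $\sigma=(\inf\rho)^{1/2}$ is the {\it minimax estimation
error}.

The next lemma uses nothing about differential equations. For the sake of
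Section 5 we allow complex scalars; inner products are linear in the first
argument.

\begin{lemma}\label{key}
Let $X$ be a vector space, $E$ and $Y$ Hilbert spaces, $D:X\to E$ and
$C:X\to Y$ linear maps, and $\ell$ a linear functional on $X$. Let
$F^{(0)}=D\varphi^{(0)}$ for some $\varphi^{(0)}\in X$. If $p\in X$ satisfies
\begin{equation}\label{rep}
\ell(\psi)=(D\psi,Dp)_E+(C\psi,Cp)_Y\qquad\mbox{for all }\psi\in X,
\end{equation}
then \eqref{risk} has exactly one minimum point, namely
$$
\hat v=Cp,\qquad \hat c=(F^{(0)},Dp)_E,
$$
and $\rho(\hat v,\hat c)=\ell(p)$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi^{(0)}+\psi$, $v=Cp+h$, and
$b=\hat c-c-(C\varphi^{(0)},h)_Y$. By \eqref{rep}, the error in \eqref{risk}
equals
$$
b+(D\psi,Dp)_E-(C\psi,h)_Y-(\xi,v)_Y .
$$
The last term has mean zero and second moment at most $\|v\|^2$. For
$v\ne0$ this bound is attained at $\xi=\nu v/\|v\|$, where $\nu$ is a random
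variable with $M\nu=0$, $M|\nu|^2=1$. Therefore
\begin{equation}\label{split}
\rho(v,c)=\|Cp+h\|^2+
\sup_{\|D\psi\|\le1}\bigl|b+(D\psi,Dp)_E-(C\psi,h)_Y\bigr|^2 .
\end{equation}
Put $d=\|Dp\|$ and $\theta=(Cp,h)_Y$. For $h=0$ and $b=0$, the
Cauchy--Bunyakovsky inequality and \eqref{rep} give
$$
\rho(\hat v,\hat c)\le\|Cp\|^2+d^2=\ell(p).
$$

For arbitrary $h$ and $b$, the supremum in \eqref{split} is at least
$|b|^2+d^2-2\Re\theta$. Indeed, if $d>0$, the average of the two values at
$\psi=\pm p/d$ is $|b|^2+|d-\theta/d|^2$, which is at least this number. If
$d=0$, every multiple of $p$ is admissible, so the supremum is infinite
unless $\theta=0$; in that case take $\psi=0$. Adding
$\|Cp+h\|^2=\|Cp\|^2+2\Re\theta+\|h\|^2$, we obtain
$$
\rho(v,c)\ge\ell(p)+\|h\|^2+|b|^2 .
$$
Hence the minimum is $\ell(p)$, and it is attained only at $h=0$, $b=0$,
that is, at $(\hat v,\hat c)$.
\end{proof}

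\section{Representations for minimax estimates and estimation errors}

Both systems of \cite[Section 3]{NPS} are cases of a single one. Given
$a\in\R^n$, $y\in Y$, and $F=(f_0,f_1,f)\in E$, we seek $x\in X$ and a
function $w$, of class $H^1$ on $(0,s)$ and on $(s,T)$, such that
\begin{equation}\label{sw}
\begin{gathered}
L^*w=\begin{cases}H^\top Q\,(y-Hx)&\mbox{on }(\alpha,\beta),\\
0&\mbox{elsewhere},\end{cases}\\
[w](s)=-a,\qquad\hat B_0w(0)=0,\qquad\hat B_1w(T)=0,
\end{gathered}
\end{equation}
\begin{equation}\label{sx}
\begin{gathered}
Lx=Q_2^{-1}w+f,\\
B_0x(0)=Q_0^{-1}\bar B_0w(0)+f_0,\qquad
B_1x(T)=-Q_1^{-1}\bar B_1w(T)+f_1 .
\end{gathered}
\end{equation}
We call this problem $\mathcal P(a,y,F)$.

\begin{lemma}\label{solv}
Problem $\mathcal P(a,y,F)$ has exactly one solution $(x,w)$, and
\begin{equation}\label{weak}
(D\psi,Dx-F)_E+(C\psi,Cx-y)_Y=(a,\psi(s))\qquad\mbox{for all }\psi\in X.
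\end{equation}
\end{lemma}

\begin{proof}
Let $(x,w)$ be any solution. By \eqref{sx}, the left-hand side of
\eqref{green} is $(D\psi,Dx-F)_E$. By \eqref{sw}, its right-hand side is
$(C\psi,y-Cx)_Y+(a,\psi(s))$. This proves \eqref{weak}.

If $a$, $y$, and $F$ vanish, then \eqref{weak} with $\psi=x$ reads
$\|Dx\|^2+\|Cx\|^2=0$. Hence $x=0$ and $w=Q_2Lx=0$. The problem consists of
$2n$ first-order equations with a prescribed jump and $2n$ boundary
conditions, so \eqref{count} applies.
\end{proof}

\begin{theorem}\label{t1}
Under the assumptions of Sections 1 and 2, problem $\mathcal P(a,0,0)$ has a
unique solution $(x,w)=(p,z)$. The minimax estimate of $(a,\varphi(s))$
exists, is unique, and equals $\int_\alpha^\beta(\hat u,y)\,dt+\hat c$, where
\begin{gather}
\hat u(t)=Q(t)H(t)p(t),\notag\\
\hat c=(\bar B_0z(0),f_0^{(0)})-(\bar B_1z(T),f_1^{(0)})
+\int_0^T(z,f^{(0)})\,dt.\label{chat}
\end{gather}
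The minimax estimation error is $\sigma=(a,p(s))^{1/2}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{solv}. For $y=0$ and $F=0$, identity \eqref{weak} is
\eqref{rep}. Lemma \ref{key} then gives $\hat u=Q\hat v=QHp$,
$\sigma^2=(a,p(s))$, and $\hat c=(F^{(0)},Dp)_E$. By \eqref{sx}, the last
expression is \eqref{chat}.
\end{proof}

\begin{theorem}\label{t2}
Under the same assumptions, for every realization $y\in Y$ problem
$\mathcal P(0,y,F^{(0)})$ has a unique solution
$(x,w)=(\hat\varphi,\hat p)$, and the minimax estimate of $(a,\varphi(s))$
equals $(a,\hat\varphi(s))$.
\end{theorem}

\begin{proof}
Unique solvability is given by Lemma \ref{solv}. Use \eqref{rep} with
$\psi=\hat\varphi$, and then \eqref{weak} for $\mathcal P(0,y,F^{(0)})$ with
$\psi=p$:
\begin{equation}\label{pair}
\ell(\hat\varphi)=(D\hat\varphi,Dp)_E+(C\hat\varphi,Cp)_Y
=(F^{(0)},Dp)_E+(y,Cp)_Y .
\end{equation}
The right-hand side is $\hat c+(y,\hat v)_Y$.
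\end{proof}

\begin{remark}
The functions $z_i,p_i,\hat p_i,\hat\varphi_i$, $i=1,\dots,4$, of \cite{NPS}
are the restrictions of $z,p,\hat p,\hat\varphi$ to $(0,\alpha)$,
$(\alpha,s)$, $(s,\beta)$, $(\beta,T)$. The matching conditions imposed
there say that these four functions are continuous, apart from the jump of
$z$ at $s$.

Our statements correct two misprints in the arXiv text of \cite{NPS}. In its
Theorem 3.1 the constant $\hat c$ is defined but is left out of the
displayed estimate. In the systems for its Theorems 3.2 and 6.2 the
condition at $T$ has $-f_1^{(0)}$ in place of $+f_1^{(0)}$. To see that the
plus sign is needed, take $H=0$. Then $\mathcal P(0,y,F)$ is solved by
$(D^{-1}F,0)$, while the minimax estimate is $(a,\varphi^{(0)}(s))$ with
$\varphi^{(0)}=D^{-1}F^{(0)}$.
\end{remark}

\section{Minimax estimation from point observations}

Let $0<t_1<\dots<t_N<T$, and let $s\in(0,T)$ differ from all $t_i$. Suppose
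that $\|F-F^{(0)}\|_E\le1$ and that one observes
$$
y_i=\varphi(t_i)+\xi_i,\qquad M\xi_i=0,\qquad
\sum_{i=1}^NM(\tilde Q_i\xi_i,\xi_i)\le1,
$$
where the matrices $\tilde Q_i$ are symmetric and positive definite.
Estimates have the form $\sum_i(u_i,y_i)+c$. Let $\mathcal P_N(a,y,F)$ be
problem \eqref{sw}, \eqref{sx} in which $w$ may also jump at the points
$t_i$, and the differential equation in \eqref{sw} is replaced by
$$
L^*w=0,\qquad[w](t_i)=\tilde Q_i\bigl(x(t_i)-y_i\bigr),\quad i=1,\dots,N.
$$

\begin{theorem}
Under these assumptions and those of Section 1, problems
$\mathcal P_N(a,0,0)$ and $\mathcal P_N(0,y,F^{(0)})$ have unique solutions
$(p,z)$ and $(\hat\varphi,\hat p)$. The unique minimax estimate of
$(a,\varphi(s))$ is
$$
\sum_{i=1}^N(\tilde Q_ip(t_i),y_i)+\hat c=(a,\hat\varphi(s)),
$$
with $\hat c$ given by \eqref{chat}, and $\sigma=(a,p(s))^{1/2}$.
\end{theorem}

\begin{proof}
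Take $Y=(\R^n)^N$ with $(y,v)_Y=\sum_i(\tilde Q_iy_i,v_i)$, and put
$C\varphi=(\varphi(t_i))_{i=1}^N$ and $u_i=\tilde Q_iv_i$. The right-hand
side of \eqref{green} is again $(C\psi,y-Cx)_Y+(a,\psi(s))$, and the new
jumps are of the kind allowed in \eqref{count}. The three proofs of Section
3 therefore apply unchanged.
\end{proof}

\section{Minimax estimation of functionals of solutions and right-hand
sides for equations of order $n$}

In this section scalars are complex, and the BVP need be neither solvable
for all data nor uniquely solvable. The operators and weights are defined
anew, and $(\cdot,\cdot)$ denotes the standard inner product of
$L^2=L^2(0,T)$ or of $\mathbb C^r$.

\subsection{Auxiliary results}

On $X=W_2^n(0,T)$ consider the operators
$$
L\varphi=\sum_{i=0}^nq_i\varphi^{(n-i)},\qquad
L^+w=\sum_{i=0}^n(-1)^{n-i}(\bar q_iw)^{(n-i)},
$$
where $q_i\in C^{n-i}[0,T]$ and $q_0$ has no zeros. Let $B\varphi$ be a
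column of $m$ linearly independent boundary forms, that is, linear forms in
$\varphi^{(j)}(0)$ and $\varphi^{(j)}(T)$, $0\le j<n$. Put
$D\varphi=(L\varphi,B\varphi)$. The adjoint problem is defined by the
classical Green formula \cite{CL,Na}: there are columns $S$, $B^+$ of $2n-m$
boundary forms each and a column $S^+$ of $m$ boundary forms such that
\begin{equation}\label{greenn}
(L\psi,w)+(B\psi,S^+w)=(S\psi,B^+w)+(\psi,L^+w)\qquad(\psi,w\in X).
\end{equation}

\subsection{Statement of the estimation problem}

Let $H_0$ be a Hilbert space and $C:L^2\to H_0$ a bounded linear operator
that is injective on $\ker D$. Let $Q$, $Q_1$, $Q_0$ be bounded positive
self-adjoint operators with bounded inverses in $L^2$, $\mathbb C^m$, $H_0$,
respectively. Give $E=L^2\times\mathbb C^m$ and $Y=H_0$ the inner products
$$
\bigl((f,\gamma),(\tilde f,\tilde\gamma)\bigr)_E
=(Qf,\tilde f)+(Q_1\gamma,\tilde\gamma),\qquad(y,v)_Y=(Q_0y,v)_{H_0}.
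$$
One observes $y=C\varphi+\xi$, where $D\varphi=F$ and \eqref{adm} holds. The
centre $F^{(0)}=(f^{(0)},\gamma^{(0)})$ is assumed to lie in the range of
$D$. In \cite{NPS} membership of $(f,\gamma)$ in this range is written as
the equivalent classical solvability condition: $(f,w_0)+(\gamma,S^+w_0)=0$
whenever $L^+w_0=0$ and $B^+w_0=0$.

Given $g,l_0\in L^2$ and $\mathbf l\in\mathbb C^m$, we estimate
\begin{equation}\label{elln}
\ell(\varphi)=(\varphi,g)+(L\varphi,l_0)+(B\varphi,\mathbf l)
=(\varphi,g)+(D\varphi,\Lambda)_E,
\end{equation}
where $\Lambda=(Q^{-1}l_0,Q_1^{-1}\mathbf l)$. Estimates have the form
$(y,u)_{H_0}+c=(y,v)_Y+c$ with $u=Q_0v$ and $c\in\mathbb C$, and they are
compared by means of \eqref{risk}.

\subsection{Representations for minimax estimates and estimation errors}

For $y\in Y$ and any $F=(f,\gamma)\in E$, let $\mathcal P^+(g,y,F)$ be the
problem of finding $(x,w)\in X^2$ such that
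\begin{equation}\label{sn}
\begin{aligned}
L^+w&=g+C^*Q_0(y-Cx),&\qquad B^+w&=0,\\
Lx&=Q^{-1}w+f,& Bx&=Q_1^{-1}S^+w+\gamma,
\end{aligned}
\end{equation}
where $C^*:H_0\to L^2$ is the Hilbert space adjoint of $C$.

\begin{theorem}\label{tn}
Under the assumptions of this section, problems $\mathcal P^+(g,0,\Lambda)$
and $\mathcal P^+(0,y,F^{(0)})$ have unique solutions $(p,z)$ and
$(\hat\varphi,\hat p)$. The unique minimax estimate of \eqref{elln} is
$$
(y,Q_0Cp)_{H_0}+\hat c=\ell(\hat\varphi),\qquad
\hat c=(f^{(0)},l_0+z)+(\gamma^{(0)},\mathbf l+S^+z),
$$
and $\sigma=\ell(p)^{1/2}$.
\end{theorem}

\begin{proof}
By \eqref{greenn}, every solution of \eqref{sn} satisfies
\begin{equation}\label{weakn}
(D\psi,Dx-F)_E+(C\psi,Cx-y)_Y=(\psi,g)\qquad\mbox{for all }\psi\in X.
\end{equation}
For zero data, the choice $\psi=x$ gives $Dx=0$ and $Cx=0$. Hence $x=0$ and
$w=QLx=0$. Thus the operator
$$
(x,w)\mapsto
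\bigl(Lx-Q^{-1}w,\ L^+w+C^*Q_0Cx,\ Bx-Q_1^{-1}S^+w,\ B^+w\bigr)
$$
from $X^2$ to $L^2\times L^2\times\mathbb C^{2n}$ is injective. Compare it
with the operator that sends $(x,w)$ to $Lx$, $L^+w$, and the $2n$ Cauchy
data of $x$ and $w$ at $0$. The latter is an isomorphism, because Cauchy
problems are uniquely solvable. The difference of the two is compact, since
the embedding $X\subset L^2$ is compact and the boundary terms have finite
rank. By the Fredholm alternative, an injective compact perturbation of an
isomorphism is onto. So \eqref{sn} is uniquely solvable for all data.

For the data $(g,0,\Lambda)$, identity \eqref{weakn} is \eqref{rep}, and
$Dp=\bigl(Q^{-1}(l_0+z),\,Q_1^{-1}(\mathbf l+S^+z)\bigr)$. Lemma \ref{key}
gives the estimate and its error. For the data $(0,y,F^{(0)})$ and $\psi=p$,
the complex conjugate of \eqref{weakn} gives \eqref{pair}, so the estimate
equals $\ell(\hat\varphi)$.
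\end{proof}

\begin{remark}
The case $l_0=0$, $\mathbf l=0$ of Theorem \ref{tn} gives Theorems 7.1 and
7.2 of \cite{NPS}, and the case $g=0$ gives Theorems 8.1 and 8.2. The
systems stated there contain two further groups of equations, both of which
follow from \eqref{sn}. One is $(L^+w,\varphi_0)=0$ for
$\varphi_0\in\ker D$, with $w=z$ or $w=\hat p$. The other is
$(L\psi,w_0)+(B\psi,S^+w_0)=0$ for the solutions $w_0$ of the homogeneous
adjoint problem, with $\psi=p$ or $\psi=\hat\varphi-\varphi^{(0)}$, where
$D\varphi^{(0)}=F^{(0)}$. Each is an instance of \eqref{greenn}.
\end{remark}

\end{document}
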